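\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{\TT}}
\newcommand{\Perp}{\perp\!\!\!\perp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Halfspaces under Selection Bias:\\ The Exact Limit of Efficient Positive-Unlabeled Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive-unlabeled (PU) learning, a positive example $x$ is labeled with an unknown probability $e(x)$, and a negative example is never labeled.
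When $e$ is constant, halfspaces can be learned in polynomial time under every distribution.
This paper determines what remains possible when $e$ varies by a factor $\Gamma$.
If the positive class has probability $\pi$, the best error that a polynomial-time learner can guarantee is $\min\{\pi,\,1-\pi,\,(\Gamma-1)\pi\}$.
The upper bound is unconditional, and the lower bound assumes subexponential hardness of Learning with Errors (LWE).
A selection bias of a factor two therefore leaves efficient learners no better than a constant predictor in the worst case, although polynomially many examples determine the target to any accuracy.
The formula is a special case of a characterization that covers every loss with finitely many actions and any two separated intervals of class-dependent labeling probabilities.
As a further consequence, the error $\eta+\epsilon$ of the known algorithms for halfspaces with Massart noise $\eta$ is optimal under LWE.
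The previous cryptographic lower bound was $\Omega(\eta)$, and the sharp constant was known only for statistical query algorithms.
\end{abstract}

\section{Introduction}
Many datasets record only confirmed positives, such as diagnosed patients or reported fraud.
Let $X$ be the features, $Y\in\{0,1\}$ the true class, and $S\in\{0,1\}$ the indicator that a case was recorded.
One could train a classifier on $S$ and correct for the fraction of positives that go unrecorded.
This is justified when all positives are equally likely to be recorded.
In practice, the chance of a diagnosis or a report depends on $X$, and the dependence is unknown.

{\bf Learning from a Proxy Label}.
Suppose that $Y$ is a halfspace function of $X\in\RR^d$, that the distribution of $X$ is arbitrary, and that the learner observes only $(X,S)$.
Three standard models differ in what they assume about the propensity $e(x):=\Pr(S=1\mid X=x)$:
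\begin{itemize}
\item {\bf Unbiased supervision ($S\Perp X\mid Y$)} makes $e$ constant on each class. It includes random classification noise and PU data selected completely at random \cite{EN08}. Here halfspaces are learnable to any accuracy in polynomial time \cite{BFKV98,Den98}.
\item {\bf PU data with selection bias} \cite{BRD19} has $e=0$ on negatives and a varying propensity on positives. We suppose that the latter lies in $[a,\Gamma a]$ for some $a>0$.
\item {\bf Massart noise} \cite{MN06} has $e\le\eta$ on negatives and $e\ge1-\eta$ on positives, where $\eta<1/2$.
\end{itemize}

{\bf Computational Cost of Bias}.
In each model, the propensities of the two classes are separated by a gap $g>0$.
If $t$ is the midpoint of the gap, every classifier $h$ satisfies
\[
\EE[(S-t)(Y-h(X))]\ge \tfrac g2\Pr(h(X)\ne Y).
\]
Maximizing the empirical mean of $(S-t)h(X)$ over halfspaces thus recovers $Y$ from polynomially many examples.
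The difficulty is computational, and we ask for the exact accuracy that can be guaranteed in polynomial time.
To our knowledge, this was open for PU data with selection bias.
For Massart noise, the lower bound against general efficient algorithms was a constant factor away from the upper bound.

\subsection{Main Contribution: The Optimal Polynomial-Time Risk}
We treat the three models together.
Assume that $e(x)\in[a_y,b_y]$ on class $y$, with gap $g:=a_1-b_0>0$ and widths $w_y:=b_y-a_y$.
The answer depends on these intervals only through
\begin{equation}\label{eq:u}
u_0:=\frac{w_0}{g+w_0},\qquad u_1:=\frac{g}{g+w_1}.
\end{equation}

{\bf One Formula for Every Loss}.
An efficient learner can always split the space into a part whose fraction of positives is at most $u_0$ and a part whose fraction is at least $u_1$, up to an arbitrarily small error (Theorem~\ref{thm:learner}).
Under LWE, it cannot guarantee more.
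Specifically, let $H(p)$ be the risk of the best constant action when a fraction $p$ of the population is positive.
The optimal polynomial-time risk is $H$ with its graph over $(u_0,u_1)$ replaced by the chord (Theorem~\ref{thm:main}).

{\bf Sharp Thresholds}.
With $\pi:=\Pr(Y=1)$, the formula has the following consequences.
\begin{itemize}
\item For PU data, the optimal error is $\min\{\pi,1-\pi,(\Gamma-1)\pi\}$. This holds even if all positives outside a set of vanishing probability have the same propensity.
\item For Massart noise, error $\eta-\epsilon$ against the observed label $S$ is unattainable, even if the target halfspace has vanishing error and an inverse-polynomial margin. The optimal error against the true label $Y$ is $\min\{\pi,1-\pi,\eta/(1-\eta)\}$, which becomes trivial at $\eta=1/3$.
\item In general, some loss and some $\pi$ allow an efficient improvement over constant actions if and only if $w_0w_1<g^2$. Arbitrarily small error is attainable if and only if $w_0=w_1=0$.
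\end{itemize}

{\bf Technical Overview}.
The main step constructs two computationally indistinguishable distributions $A$ and $B$ together with a halfspace (Theorem~\ref{thm:pair}).
All of $B$ lies on the positive side, almost all of $A$ lies on the negative side, and
\begin{equation}\label{eq:domination}
A(x)\le(1+\gamma)B(x)\quad\text{at every positive point }x.
\end{equation}
Any fixed factor greater than one in \eqref{eq:domination} would weaken the resulting lower bounds.
We obtain every $\gamma>0$ from LWE.

\subsection{Related Works: Selection Bias and Bounded Label Noise}
Bekker et al.\ \cite{BRD19} study PU learning with feature-dependent propensities, which they estimate under additional assumptions.
Coudray et al.\ \cite{CKMP23} prove statistical risk bounds for an estimator that uses the propensities.
Lee et al.\ \cite{LMZ25} learn from positive examples under a smoothness condition, with algorithms that rely on polynomial approximation under a reference distribution.
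These works do not address distribution-free learning in polynomial time.

The closest results concern Massart noise.
Diakonikolas, Gouleakis, and Tzamos \cite{DGT19} achieve error $\eta+\epsilon$ against $S$, and Chen et al.\ \cite{CKMY20} do so with a proper learner.
Our algorithm adapts the method of \cite{DGT19}: remove outliers, optimize a piecewise-linear surrogate, label a region of large margin, and repeat.
The adaptation gives a separate guarantee on each predicted class, which lets one classifier serve every loss.

Diakonikolas and Kane \cite{DK22} prove an $\Omega(\eta)$ lower bound for statistical query (SQ) algorithms, and Nasser and Tiegel \cite{NT22} sharpen it to $\eta-o(1)$.
Diakonikolas, Kane, Manurangsi, and Ren \cite{DKMR22} obtain $\Omega(\eta)$ against all polynomial-time algorithms from subexponential LWE.
We obtain the sharp constant under the same assumption.
From \cite{DKMR22} we take the outline of the reduction: rejection sampling of LWE data at varying periods, deletion of mass near the decision boundary to absorb the LWE noise, and a polynomial feature map.
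The distributions that give \eqref{eq:domination} are new.

\subsection{From Statistical Queries to LWE}
{\bf What a Reduction Can Sample}.
In the constructions above, the density of an example is modulated by a function of one hidden projection $v$.
An SQ lower bound can use any such function with suitable moments.
Nasser and Tiegel obtain \eqref{eq:domination} with $\gamma=0$ by displacing a periodic density on a bounded range of $v$ and leaving it unchanged elsewhere.
A reduction does not know $v$, so it cannot carry out this operation directly.
It can, however, produce mixtures of periodic functions of $v$ with different periods.

{\bf Removing the Constant Loss}.
We compare both $A$ and $B$ with the uniform density.
The negative region consists of short intervals around the integers, which shrink as $|v|$ grows and eventually disappear.
We make $B$ zero on this region and at least $1-O(\gamma)$ outside it, using two components of small total mass to create the jump at the boundary.
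We make $A$ an average of many components that are concentrated near the integers for typical $v$ and spread out at geometrically spaced values of $|v|$.
At any point outside the negative region, their excesses over the uniform density are bounded by a geometric series.
Averaging then makes the total excess arbitrarily small.

\section{Main Theoretical Results}
Section~\ref{sec:model} defines the learning problem and states the hardness assumption.
Section~\ref{sec:tools} presents the algorithm's guarantee and the hard pair of distributions.
Section~\ref{sec:risk} combines them into the characterization and applies it to PU data and Massart noise.

\subsection{Interval Supervision and LWE}\label{sec:model}
\begin{definition}[Interval Supervision]\label{def:model}
Fix $0\le a_0\le b_0<a_1\le b_1\le1$.
An instance consists of a random vector $X\in\{-2^\ell,\dots,2^\ell\}^d$, a halfspace $f$ with $Y:=f(X)\in\{0,1\}$, and a bit $S$ such that
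\[
e(x):=\Pr(S=1\mid X=x)\in[a_{f(x)},b_{f(x)}]
\]
on the support of $X$.
The learner knows the four endpoints and receives independent copies of $(X,S)$.
The \emph{PU model} is the case $a_0=b_0=0$, for which we write $\Gamma:=b_1/a_1$.
\end{definition}

All fixed parameters are rational.
A polynomial-time learner runs in time $\operatorname{poly}(d,\ell)$ and may output any hypothesis that can be evaluated in such time.

\begin{definition}[Chord Risk]\label{def:chord}
A loss is a map $L:\mathcal A\times\{0,1\}\to[0,1]$ on a finite action set $\mathcal A$, and the risk of a hypothesis $h$ is $\EE L(h(X),Y)$.
Let
\[
L_j(p):=(1-p)L(j,0)+pL(j,1),\qquad H(p):=\min_{j\in\mathcal A}L_j(p).
\]
With $u_0,u_1$ from \eqref{eq:u}, define
\[
H^*(p):=\begin{cases}
\dfrac{(u_1-p)H(u_0)+(p-u_0)H(u_1)}{u_1-u_0},&u_0<p<u_1,\\[2mm]
H(p),&\text{otherwise.}
\end{cases}
\]
\end{definition}

We use LWE \cite{Reg09} on the torus $\TT:=\RR/\ZZ$.
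The secret $s\in\{\pm1\}^n$ is uniform subject to $s_n=1$.
An \emph{LWE sample} $\bq\in\TT^n$ has uniform coordinates $q_1,\dots,q_{n-1}$, and its last coordinate is determined by $\ip s\bq=z\pmod1$ for independent Gaussian noise $z$ of standard deviation $n^{-3}$.

\begin{assumption}[Subexponential LWE]\label{ass:lwe}
For some $\beta\in(1/2,1)$, no algorithm using $2^{O(n^\beta)}$ time and samples distinguishes LWE samples from uniform points of $\TT^n$ with constant advantage for all large $n$.
\end{assumption}

This form of the assumption is the starting point of the reduction in \cite{DKMR22}.
There it is derived, for every $\beta<1$, from subexponential hardness of standard LWE with polynomial modulus, using \cite{Mic18,GVV22}.
As usual for continuous LWE, we describe reductions with real arithmetic.
The examples passed to the learner are integer vectors.

\subsection{An Efficient Learner and a Hard Pair}\label{sec:tools}
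The first result controls the fraction of true positives on each side of a classifier, although no true label is observed.

\begin{theorem}[Guaranteed Predictive Values]\label{thm:learner}
For $\epsilon,\delta\in(0,1)$, an algorithm running in time $\operatorname{poly}(d,\ell,1/g,1/\epsilon,\log(1/\delta))$ outputs a $\{0,1\}$-valued classifier $h$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:values}
\EE[(Y-u_1)h(X)]\ge-\epsilon,\qquad \EE[(u_0-Y)(1-h(X))]\ge-\epsilon.
\end{equation}
\end{theorem}
Appendix~\ref{app:learner} contains the proof.

In the PU model, $u_0=0$ and $u_1=1/\Gamma$.
Up to the error $\epsilon$, the classifier thus has full recall and precision at least $1/\Gamma$.
The next theorem supplies instances on which these guarantees cannot be improved.

\begin{theorem}[A Dominated Pseudorandom Pair]\label{thm:pair}
Fix $\tau\in(0,1/2)$ and $\gamma>0$, let $n$ be sufficiently large, and put $\zeta:=\exp(-n^{2\tau})$.
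There are a dimension $d=2^{\Theta(n^{1/2+\tau}\log n)}$, a distribution $Q$ on $\{-d,\dots,d\}^d$, and, for each secret $s$, distributions $A,B$ on the same set and a nonzero $W\in\RR^d$ with the following properties.
\begin{enumerate}
\item {\bf (Margin)} Every $x$ in the support of $A$ or $B$ has a positive first coordinate and satisfies $|\ip Wx|\ge\|W\|_2\|x\|_2/d$.
\item {\bf (Domination)} $B$ is supported on $\{x:\ip Wx>0\}$, and $A(x)\le(1+\gamma)B(x)$ throughout this set.
\item {\bf (Small overlap)} The set $T:=\{x:\ip Wx>0,\ A(x)>0\}$ satisfies $A(T),B(T)\le\zeta$. The number $A(T)$ does not depend on $s$.
\item {\bf (Sampling)} There are two $\operatorname{poly}(d)$-time samplers that are not given $s$. On LWE samples with secret $s$, their outputs are within total variation distance $2^{-n}$ of $A$ and of $B$, respectively. On uniform samples, both outputs are within $2^{-n}$ of $Q$.
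\end{enumerate}
\end{theorem}
Appendix~\ref{app:pair} contains the proof.

\subsection{The Optimal Risk and Its Consequences}\label{sec:risk}
\begin{theorem}[Optimal Polynomial-Time Risk]\label{thm:main}
Fix the intervals $[a_y,b_y]$, a loss $L$, a prior $\pi\in(0,1)$, and $\epsilon>0$.
Consider the instances with $\Pr(Y=1)=\pi$.
\begin{enumerate}
\item Some polynomial-time learner has risk at most $H^*(\pi)+\epsilon$ with probability at least $2/3$ on every instance.
\item Under Assumption~\ref{ass:lwe}, no polynomial-time learner has risk at most $H^*(\pi)-\epsilon$ with probability at least $2/3$ on every instance of sufficiently large dimension.
\end{enumerate}
The second statement holds even for $\ell=\lceil\log_2d\rceil$ and homogeneous halfspaces with normalized margin at least $1/d$.
In the PU model, for any fixed $0<c<2-1/\beta$, one may also require that $e(x)=b_1$ for all positives outside a set of probability at most $\exp(-(\log d)^c)$.
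\end{theorem}
Appendix~\ref{app:main} contains the proof.

Since $u_0<u_1$ is equivalent to $w_0w_1<g^2$, we have $H^*=H$ for every loss when $w_0w_1\ge g^2$.
Otherwise $H^*<H$ on $(u_0,u_1)$ for any loss whose $H$ has a kink in that interval.
For the zero-one loss, $H^*(\pi)=0$ exactly when $w_0=w_1=0$.
The two models of main interest give the following corollaries.

\begin{corollary}[PU Learning]\label{cor:pu}
Under Assumption~\ref{ass:lwe}, the infimum of the errors $\Pr(h(X)\ne Y)$ that can be guaranteed in polynomial time in the PU model is
\[
\min\{\pi,\ 1-\pi,\ (\Gamma-1)\pi\}.
\]
\end{corollary}

\begin{corollary}[Massart Noise]\label{cor:massart}
Fix $\eta\in(0,1/2)$ and the intervals $[0,\eta]$ and $[1-\eta,1]$. Under Assumption~\ref{ass:lwe}, the following hold.
\begin{enumerate}
\item For any $\epsilon>0$ and $0<c<2-1/\beta$, no polynomial-time learner guarantees $\Pr(h(X)\ne S)\le\eta-\epsilon$. This remains true when the target has margin at least $1/d$, only positive labels are flipped, and $\Pr(Y\ne S)\le\exp(-(\log d)^c)$.
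\item At prior $\pi$, the infimum of the errors $\Pr(h(X)\ne Y)$ that can be guaranteed in polynomial time is $\min\{\pi,\,1-\pi,\,\eta/(1-\eta)\}$.
\end{enumerate}
\end{corollary}
Appendix~\ref{app:cor} proves both corollaries.

The first part of Corollary~\ref{cor:massart} matches the algorithms of \cite{DGT19,CKMY20}.
If Assumption~\ref{ass:lwe} holds for every $\beta<1$, as in \cite{DKMR22}, then every $c<1$ is allowed.
The improvement from $\Omega(\eta)$ to $\eta-\epsilon$ therefore keeps the bound on the optimal error obtained in that work.

\section{Conclusion}
Under subexponential LWE, we have determined the worst-case risk of polynomial-time halfspace learning when the labeling probabilities of the two classes lie in separated intervals.
For PU data, the optimal error grows linearly in $\Gamma-1$ until it reaches that of a constant predictor.
For Massart noise, the known error guarantee is optimal.
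The hard instances use specially constructed feature distributions, so the results leave room for better algorithms under distributional assumptions.
Proxy labels with more than two values remain to be studied.

\section{Appendix}
Appendix~\ref{app:pre} proves two auxiliary lemmas, and the remaining subsections prove the results in the order in which they were stated.
Table~\ref{tab:models} lists the parameters of the three models from the introduction.

\begin{table}[ht]
\centering
\caption{Optimal polynomial-time error against the true label, under Assumption~\ref{ass:lwe}.}
\label{tab:models}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccl}
\toprule
Model & $u_0$ & $u_1$ & Error\\
\midrule
Unbiased supervision & $0$ & $1$ & $0$\\
PU with selection bias $\Gamma$ & $0$ & $1/\Gamma$ & $\min\{\pi,1-\pi,(\Gamma-1)\pi\}$\\
Massart noise $\eta$ & $\frac{\eta}{1-\eta}$ & $\frac{1-2\eta}{1-\eta}$ & $\min\{\pi,1-\pi,\frac{\eta}{1-\eta}\}$\\
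\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminary: Outlier Removal and Periodic Mixtures}\label{app:pre}
Write $\bar x:=(x,1)\in\ZZ^N$, where $N:=d+1$, and put $\Lambda:=(N2^\ell)^{N+1}$.
The domain in Definition~\ref{def:model} is finite, so the system
\begin{equation}\label{eq:target}
(2f(x)-1)\ip W{\bar x}\ge1\quad\text{for all $x$ in the domain}
\end{equation}
is feasible.
Cramer's rule, applied to a minimal face, gives a solution with $\|W\|_2\le\Lambda$.
The next lemma is a version of outlier removal \cite{BFKV98,DV04}.

\begin{lemma}[Outlier Removal]\label{lem:outlier}
Let $K:=\lceil8N\ln\Lambda\rceil$.
From domain points $x_1,\dots,x_k$, one can compute in polynomial time a set $E=\{x:\bar x^\top\Sigma^{-1}\bar x\le K\}$ such that some positive multiple $W'$ of $W$ satisfies
\[
|\ip{W'}{\bar x}|\le1\ \text{ on }E,\qquad \frac1k\sum_{i:\,x_i\in E}|\ip{W'}{\bar x_i}|\ge\frac1{3K}.
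\]
\end{lemma}
\begin{proof}
Start with $I=\{1,\dots,k\}$ and maintain $\Sigma:=\Lambda^{-2}\mathrm{Id}+k^{-1}\sum_{i\in I}\bar x_i\bar x_i^\top$.
While some $i\in I$ has $\bar x_i^\top\Sigma^{-1}\bar x_i>K$, delete it.
A deletion multiplies $\det\Sigma$ by $1-\bar x_i^\top\Sigma^{-1}\bar x_i/k\le\exp(-K/k)$.
The eigenvalues of $\Sigma$ stay in $[\Lambda^{-2},\Lambda^2]$, so there are at most $4Nk\ln\Lambda/K\le k/2$ deletions.
At termination, $E$ contains every remaining point.

By \eqref{eq:target}, $\sigma^2:=k^{-1}\sum_{i\in I}\ip W{\bar x_i}^2\ge1/2$.
Hence $W^\top\Sigma W\le1+\sigma^2\le3\sigma^2$.
Set $W':=W/\sqrt{KW^\top\Sigma W}$.
Cauchy--Schwarz gives $|\ip{W'}{\bar x}|\le1$ on $E$, and therefore
\[
\frac1k\sum_{i\in I}|\ip{W'}{\bar x_i}|\ge\frac1k\sum_{i\in I}\ip{W'}{\bar x_i}^2\ge\frac1{3K}.\qedhere
\]
\end{proof}

For the reduction, put $\nu:=n^{-1/2}$ and $\Delta:=n^{-2}$.
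Let $U$ be the uniform distribution on $\Omega:=[-\frac{1-\nu}2,\frac{1-\nu}2]^n$.
A \emph{periodic mixture} is a random pair $(\theta,\psi)$, with $\theta\in[-\nu,\nu]$ and $\psi:\TT\to[0,n]$, that can be sampled and evaluated in $\operatorname{poly}(n)$ time.
Its \emph{profile} and \emph{mass} are
\[
F(v):=\EE\,\psi\big((1+\theta)v-z\big),\qquad \overline F:=\EE\int_\TT\psi,
\]
where $z$ is independent LWE noise conditioned on $|z|\le\Delta$.

\begin{lemma}[Sampling a Periodic Mixture]\label{lem:sample}
Suppose that $\overline F\ge2/3$ and that $n$ is large.
Then $Z:=\int F(\ip s\bx)\,dU(\bx)$ satisfies $|Z/\overline F-1|\le2^{2-n}$.
Moreover, there is a sampler running in time $2^{O(\sqrt n)}$ with the following output, up to total variation distance $2^{-n}$.
On LWE samples, it has density $F(\ip s\bx)/Z$ with respect to $U$.
On uniform samples, it has distribution $U$.
\end{lemma}
\begin{proof}
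Fix $\theta$ and $z$, and let $\bx\sim U$.
Then $(1+\theta)\ip s\bx$ is a sum of $n$ independent uniform variables on intervals of length at least $(1-\nu)^2\ge0.9$.
For each integer $j\ne0$, the $j$th Fourier coefficient of its law modulo one thus has modulus at most $(2|j|)^{-n}$.
Summing over $j$ shows that the density of $(1+\theta)\ip s\bx-z$ on $\TT$ is within $2^{2-n}$ of one everywhere.
This proves the first claim.

One trial of the sampler draws $(\theta,\psi)$, a uniform $\alpha\in\TT$, and an input sample $\bq$.
It adds $\alpha$ to $q_n$, takes the representative in $[-1/2,1/2)^n$, and divides by $1+\theta$ to obtain $\bx$.
It rejects if $\bx\notin\Omega$, and otherwise accepts with probability
\[
\frac{\psi(\alpha)}n\left(\frac{1-\nu}{1+\theta}\right)^n\le1.
\]
For both kinds of input, the shifted sample is uniform on $\TT^n$, also conditionally on $(\theta,\psi)$ and on the noise.
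Since $(1+\theta)\Omega\subset(-1/2,1/2)^n$, the point $\bx$ has Lebesgue density $(1+\theta)^n$ on $\Omega$.
For an LWE input, $\alpha=(1+\theta)\ip s\bx-z\pmod1$.
For a uniform input, $\alpha$ is independent of $(\theta,\psi,\bx)$.
When the noise is conditioned on $|z|\le\Delta$, the accepted points therefore have sub-probability densities
\[
n^{-1}(1-\nu)^{2n}F(\ip s\bx)\qquad\text{and}\qquad n^{-1}(1-\nu)^{2n}\,\overline F
\]
with respect to $U$ in the two cases.

Each trial accepts with probability at least $\exp(-3\sqrt n)/(2n)$.
Return the first accepted point among $\lceil4n^2\exp(3\sqrt n)\rceil$ trials, or the origin if there is none.
All trials reject with probability at most $\exp(-2n)$.
Conditioning the noise costs at most $2\exp(-n^2/2)$ in total variation per trial.
The total error is below $2^{-n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learner}}\label{app:learner}
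\begin{proof}
Define
\[
\phi_1:=S-a_1,\qquad\phi_0:=b_0-S,\qquad\epsilon':=\frac{\epsilon g}3,\qquad\alpha:=\frac{\epsilon'^2}{12K},\qquad R:=\lceil2/\alpha\rceil+1.
\]
Let $\mathcal C$ be the class of sets accepted by decision lists with at most $R$ tests, each test being the conjunction of a quadratic and a linear inequality.
Its VC dimension is $O(RN^2\log R)$.
Draw $\operatorname{poly}(N,1/\alpha,\log(1/\delta))$ examples, and write $\hE$ for the empirical mean.
By the VC inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:vc}
\big|(\hE-\EE)[\phi_y\one_C(X)]\big|\le\alpha\quad\text{for all }C\in\mathcal C,\ y\in\{0,1\}.
\end{equation}
We assume this event from now on.

{\bf Algorithm.}
Maintain an unlabeled region $G$, initially the whole domain.
While $\hE\one_G>\epsilon'$, and for at most $R$ rounds, do the following.
Apply Lemma~\ref{lem:outlier} to the sample points in $G$ to obtain $E$.
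Find $\omega\in\RR^N$ maximizing
\[
\Psi(\omega):=\hE\left[\one_{G\cap E}(X)\left(\Big(S-\frac{a_1+b_0}2\Big)\ip\omega{\bar X}-\Big(\frac g2-\epsilon'\Big)|\ip\omega{\bar X}|\right)\right]
\]
subject to $|\ip\omega{\bar x}|\le1$ at the sample points in $G\cap E$.
This is a linear program, because $\epsilon'<g/2$.
For $y\in\{0,1\}$ and $t\in[0,1]$, let
\[
C_{y,t}(\omega):=\{x\in G\cap E:(2y-1)\ip\omega{\bar x}>t\}.
\]
Choose $(y,t)$ maximizing $\hE[(\phi_y+\epsilon')\one_{C_{y,t}(\omega)}]$.
It suffices to try $t=0$ and the values $|\ip\omega{\bar x}|$ at the sample points in $G\cap E$.
Set $h=y$ on the chosen set and remove that set from $G$.
After the loop, set $h=0$ on $G$.

{\bf Progress.}
Separating the two signs of $\ip\omega{\bar X}$ gives, for every feasible $\omega$,
\begin{equation}\label{eq:layer}
\Psi(\omega)=\sum_{y\in\{0,1\}}\int_0^1\hE\big[(\phi_y+\epsilon')\one_{C_{y,t}(\omega)}\big]\,dt.
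\end{equation}
The vector $W'$ from Lemma~\ref{lem:outlier} is feasible.
Each $C_{y,t}(W')$ belongs to $\mathcal C$ and lies in the class $\{f=y\}$, on which $\EE[\phi_y\mid X]\ge0$.
By \eqref{eq:vc}, \eqref{eq:layer}, and Lemma~\ref{lem:outlier},
\[
\Psi(W')\ge\epsilon'\,\hE\big[\one_{G\cap E}\,|\ip{W'}{\bar X}|\big]-2\alpha\ge\frac{\epsilon'^2}{3K}-2\alpha=2\alpha.
\]
Applying \eqref{eq:layer} to the maximizer shows that the chosen set $C$ and label $y$ satisfy
\begin{equation}\label{eq:gain}
\hE[(\phi_y+\epsilon')\one_C]\ge\alpha.
\end{equation}
As $\phi_y+\epsilon'\le2$, every round removes empirical mass at least $\alpha/2$.
The loop therefore ends within $2/\alpha<R$ rounds, with $\hE\one_G\le\epsilon'$.

{\bf Predictive values.}
Sum \eqref{eq:gain} over the disjoint sets that received each label, and use $\phi_0\ge-1$ on the final region $G$.
This gives $\hE[\phi_1h]\ge-\epsilon'$ and $\hE[\phi_0(1-h)]\ge-2\epsilon'$.
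By \eqref{eq:vc}, both population means are at least $-3\epsilon'=-\epsilon g$.
Checking $Y=0$ and $Y=1$ separately shows that
\[
\EE[\phi_1\mid X]\le(g+w_1)(Y-u_1),\qquad\EE[\phi_0\mid X]\le(g+w_0)(u_0-Y).
\]
Multiply these inequalities by $h(X)$ and $1-h(X)$, respectively, take expectations, and divide by $g+w_y\ge g$ to obtain \eqref{eq:values}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}\label{app:pair}
\begin{proof}
Choose a rational $\xi\in(0,1/10]$ such that
\begin{equation}\label{eq:xi}
\frac{(1+4\xi)(1+16\xi)}{1-2\xi}<1+\gamma.
\end{equation}
Set
\[
r:=\xi^2,\qquad M:=\lceil\xi^{-3}\rceil,\qquad V:=n^{1/2+\tau},\qquad\theta_j:=\frac{2^{j-M}r}{8V}\quad(0\le j\le M).
\]
The numbers $\xi,r,M$ are constants.
We take $n$ large enough that $\Delta\le r/100$ and $\theta_M\le\nu\le1/2$.
Write $\tn v$ for the distance from $v$ to $\ZZ$, and define
\[
\rho(v):=\tn v+\theta_0|v|,\qquad J:=\{v:\rho(v)<r-2\Delta\},\qquad \mathcal S:=\{v:|\rho(v)-r|\le3\Delta\}.
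\]
The set $J$ will be the negative region, and $\mathcal S$ is a thin shell around its boundary.
On each interval $[k/2,(k+1)/2]$, $k\in\ZZ$, the function $\rho$ is affine, with slope between $1/2$ and $2$ in absolute value.
We use the following elementary fact twice:
\begin{equation}\label{eq:wrap}
\text{a uniform variable on an interval of length $l$ has density at most $1+1/l$ modulo one.}
\end{equation}

{\bf Step 1: The profile of $B$.}
Let
\begin{align*}
F_B(v):=\EE_z\Big[&\Pr_{\theta\sim\mathrm{Unif}[-\theta_0,\theta_0]}\big(\tn{(1+\theta)v-z}>r\big)\\
&+\sum_{\theta\in\{-\theta_0,\theta_0\}}\one\big\{r<\tn{(1+\theta)v-z}\le4\xi\big\}\Big].
\end{align*}
This is the profile of a periodic mixture: choose one of the three terms uniformly and multiply its indicator by three.
We have $F_B\le3$ and $\overline F_B=1+16\xi-6r\in[1,1+16\xi]$.
We claim that
\begin{equation}\label{eq:B}
F_B(v)=0\ \text{ if }\rho(v)\le r-\Delta,\qquad F_B(v)\ge1-2\xi\ \text{ if }\rho(v)>r+\Delta.
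\end{equation}
The first assertion follows from $\tn{(1+\theta)v-z}\le\rho(v)+\Delta$ for $|\theta|\le\theta_0$.
For the second, fix $|z|\le\Delta$ and distinguish three cases.
\begin{itemize}
\item Suppose $\theta_0|v|\ge\xi$. By \eqref{eq:wrap}, the first term is at least $1-2r(1+\frac1{2\xi})\ge1-2\xi$.
\item Suppose $\theta_0|v|<\xi$ and $\tn v>2\xi$. Then $\tn{(1+\theta)v-z}\ge\xi-\Delta>r$ for all $|\theta|\le\theta_0$, so the first term equals one.
\item Suppose $\theta_0|v|<\xi$ and $\tn v\le2\xi$. Let $k$ be the integer nearest to $v$. For one choice $\theta\in\{\pm\theta_0\}$, we have $|v-k+\theta v|=\rho(v)\in(r+\Delta,3\xi)$. Thus $|(1+\theta)v-z-k|\in(r,4\xi]$. Since $4\xi<1/2$, the corresponding indicator equals one.
\end{itemize}

{\bf Step 2: The profile of $A$.}
Choose $j$ uniformly from $\{1,\dots,M\}$, and then $\theta$ uniformly from $[-\theta_j,\theta_j]$.
Let
\[
\mathcal S_\theta:=\{(1+\theta)v-z\bmod1:\ v\in\mathcal S,\ |z|\le\Delta\},\qquad
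\psi_\theta(\alpha):=\frac4r\,\one\{\tn\alpha\le r/8,\ \alpha\notin\mathcal S_\theta\},
\]
and let $F_A$ be the profile of $(\theta,\psi_\theta)$.
By construction, $F_A$ vanishes on $\mathcal S$.

The shell lies in $\{|v|\le2r/\theta_0\}$, and $2r/\theta_0=O(V)=o(n)$.
It is therefore a union of at most $n$ explicit intervals, each of length at most $12\Delta$.
Consequently, $\mathcal S_\theta$ is a union of at most $n$ explicit arcs, each of length at most $26\Delta$.
Thus $\psi_\theta$ can be evaluated in polynomial time, and
\[
1-\frac{104}{rn}\le\int_\TT\psi_\theta\le1.
\]
In particular, $\overline F_A=1-o(1)$. We claim that
\begin{equation}\label{eq:A}
\rho(v)>r\ \text{ and }\ F_A(v)>0\qquad\Longrightarrow\qquad |v|>V\ \text{ and }\ F_A(v)\le1+4\xi.
\end{equation}
Write $F_A=M^{-1}\sum_jF_j$, where $F_j$ is the profile conditional on $j$.
If $F_j(v)>0$, then $\tn v\le r/8+\Delta+\theta_j|v|$, and hence $\rho(v)\le r/4+2\theta_j|v|$.
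When $\rho(v)>r$, every contributing index thus has $\theta_j|v|>r/4$.
Since $\theta_j\le r/(8V)$, this forces $|v|>V$.
Next, \eqref{eq:wrap} gives $F_j(v)\le1+1/(2\theta_j|v|)$.
The numbers $\theta_j$ double with $j$, so
\[
F_A(v)\le1+\frac1M\sum_{j:\ \theta_j|v|>r/4}\frac1{2\theta_j|v|}\le1+\frac4{Mr}\le1+4\xi.
\]

{\bf Step 3: Domination.}
Let $\widetilde A$ and $\widetilde B$ be the distributions on $\Omega$ with densities $F_A(v)/Z_A$ and $F_B(v)/Z_B$ with respect to $U$, where $v=\ip s\bx$.
Lemma~\ref{lem:sample} gives $Z_A=1+o(1)$ and $1-o(1)\le Z_B\le1+16\xi+o(1)$.
By \eqref{eq:B}, $F_B$ vanishes on $J$.
If $v\notin J$ and $F_A(v)>0$, then $v\notin\mathcal S$, so $\rho(v)>r+3\Delta$.
At such points, \eqref{eq:xi}, \eqref{eq:B}, and \eqref{eq:A} give
\begin{equation}\label{eq:ratio}
\frac{F_A(v)/Z_A}{F_B(v)/Z_B}\le\frac{(1+4\xi)(1+16\xi)}{1-2\xi}+o(1)\le1+\gamma.
\end{equation}

{\bf Step 4: The halfspace.}
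The set $J$ consists of one open interval around each integer $k$ with $\theta_0|k|<r-2\Delta$, and these intervals have disjoint closures.
Let $v_1,\dots,v_D$ be their endpoints.
Then $D=\Theta(V)$ and $|v_i|\le n$, and the polynomial $\prod_i(v-v_i)$ is negative exactly on $J$.
Wherever $F_A$ or $F_B$ is positive, $|\rho(v)-(r-2\Delta)|\ge\Delta$.
Since $\rho$ is $2$-Lipschitz, such points satisfy $|v-v_i|\ge\Delta/2$ for all $i$.

Define
\[
\Phi(\bx):=\big(n^4,\lfloor n^4\bx\rfloor\big)^{\otimes D},\qquad W:=\bigotimes_{i=1}^D(-v_i,s),
\]
and pad both with zeros to dimension $d:=(n+1)^{4D}$.
Let $A,B,Q$ be the images of $\widetilde A,\widetilde B,U$ under $\Phi$.
The coordinates of $\Phi(\bx)$ are integers of absolute value at most $d$, and the first is positive.

The rounded projection $v':=n^{-4}\ip s{\lfloor n^4\bx\rfloor}$ satisfies $|v'-v|\le n^{-3}\le\Delta/4$, and
\[
\ip W{\Phi(\bx)}=n^{4D}\prod_{i=1}^D(v'-v_i).
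\]
Wherever $F_A$ or $F_B$ is positive, this inner product is thus negative for $v\in J$ and positive for $v\notin J$.
At these points, its normalized absolute value is at least
\[
\left(\frac{\Delta/4}{(n+1)^{3/2}}\right)^D\ge(n+1)^{-4D}=\frac1d.
\]
This proves property 1.
Property 2 follows because $F_B$ vanishes on $J$, and by integrating \eqref{eq:ratio} over each fiber of $\Phi$.

Every point of $T$ has a preimage with $v\notin J$ and $F_A(v)>0$, and this preimage has $|v|>V$ by \eqref{eq:A}.
All preimages of that point lie in the same grid cell, so they all have $|v|>V-1$.
On $\Phi^{-1}(T)$, both $\widetilde A$ and $\widetilde B$ have density at most $4$ with respect to $U$.
Hoeffding's inequality now gives
\[
\max\{A(T),B(T)\}\le8\exp\big(-2(V-1)^2/n\big)\le\zeta.
\]
Also, $A(T)=\widetilde A(v\notin J)$ does not depend on $s$, because the law of $\ip s\bx$ under $U$ does not.
This proves property 3.
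Finally, $\Phi$ does not depend on $s$, and $2^{O(\sqrt n)}\le\operatorname{poly}(d)$.
Property 4 thus follows from Lemma~\ref{lem:sample}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
{\bf Upper bound.}
Unless $u_0<\pi<u_1$, a constant action has risk $H^*(\pi)$.
In the remaining case, let $C$ be the affine function that agrees with $H$ at $u_0$ and $u_1$.
Choose actions $j_y$ with $L_{j_y}(u_y)=H(u_y)$.
The affine function $L_{j_y}-C$ vanishes at $u_y$, is nonnegative at $u_{1-y}$, and has slope at most two in absolute value.
Hence there are $\mu_0,\mu_1\in[0,2]$ with
\[
L_{j_1}(p)=C(p)-\mu_1(p-u_1),\qquad L_{j_0}(p)=C(p)-\mu_0(u_0-p).
\]
Take $h$ from Theorem~\ref{thm:learner}, with accuracy $\epsilon/4$ and $\delta=1/3$, and play $j_{h(X)}$.
The risk is
\[
C(\pi)-\mu_1\EE[(Y-u_1)h(X)]-\mu_0\EE[(u_0-Y)(1-h(X))]\le H^*(\pi)+\epsilon.
\]

{\bf Parameters for the lower bound.}
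There are rational $p_0\in[0,u_0)\cup\{0\}$, $p_1\in(u_1,1]\cup\{1\}$, and $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:split}
(1-\lambda)p_0+\lambda p_1=\pi,\qquad(1-\lambda)H(p_0)+\lambda H(p_1)\ge H^*(\pi)-\epsilon/2.
\end{equation}
Indeed, take $\lambda=0$ and $p_0=\pi$ if $\pi<u_0$, and take $\lambda=1$ and $p_1=\pi$ if $\pi>u_1$.
Otherwise $u_0\le\pi\le u_1$, and by continuity it suffices to take each $p_y$ close enough to $u_y$.

Put $c_0:=p_0$ and $c_1:=1-p_1$.
Each $c_y$ is zero or strictly less than $w_y/(g+w_y)$, so we can fix $\gamma>0$ with
\begin{equation}\label{eq:odds}
(1+\gamma)^2\frac{c_y}{1-c_y}\le\frac{w_y}g,\qquad y\in\{0,1\}.
\end{equation}
Fix $\tau\in(0,\beta-1/2)$ with $2\tau/(1/2+\tau)>c$, which is possible because $c<2-1/\beta$.
Apply Theorem~\ref{thm:pair}, and let $\kappa:=1-A(T)\ge1-\zeta$.
For large $n$, we have $\zeta\le\exp(-(\log d)^c)$.

{\bf The hard instance.}
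Generate an example as follows.
\begin{enumerate}
\item Draw a block index $y\sim\operatorname{Bernoulli}(\lambda)$.
\item With probability $c_y/\kappa$, set $Y':=1-y$ and draw $X'\sim A$. Otherwise set $Y':=y$ and draw $X'\sim B$.
\item Set $X:=(2y-1)X'$. Draw $S\sim\operatorname{Bernoulli}(b_{Y'})$ if $y=1$, and $S\sim\operatorname{Bernoulli}(a_{Y'})$ if $y=0$.
\end{enumerate}
The true label is $Y:=\one\{\ip WX>0\}$.
Within block $y$, the event $Y\ne y$ has probability $(c_y/\kappa)\kappa=c_y$.
Therefore $\Pr(Y=1)=\pi$.
Moreover, $\Pr(Y\ne Y')\le\zeta$.

We check the propensities.
The sign of the first coordinate of $X$ determines the block.
At a point of block $y$ with $Y=1-y$, only $A$ contributes, so $Y'=1-y$.
The propensity there is $b_0$ if $Y=0$ and $a_1$ if $Y=1$, and both values are allowed.
At a point $x$ of block $y$ with $Y=y$, let $t:=\Pr(Y'\ne y\mid X=x)$.
Domination and \eqref{eq:odds} give, for large $n$,
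\[
\frac t{1-t}\le(1+\gamma)\frac{c_y/\kappa}{1-c_y/\kappa}\le\frac{w_y}g,\qquad\text{that is,}\qquad t(g+w_y)\le w_y.
\]
For $y=1$, the propensity is $b_1-t(g+w_1)\in[a_1,b_1]$.
For $y=0$, it is $a_0+t(g+w_0)\in[a_0,b_0]$.
The instance is thus valid, and Theorem~\ref{thm:pair} gives the stated margin and bit length.
In the PU model, $c_0=0$, so all positives belong to block $1$.
Those outside $T$ have $t=0$ and propensity $b_1$, and $\Pr(X\in T)\le\zeta$.

{\bf The distinguisher.}
Suppose that a learner contradicts the second statement.
Let $m=\operatorname{poly}(d)$, with $m\ge d$, bound its running time and the evaluation time of its hypothesis.
Given LWE or uniform samples, use the two samplers of Theorem~\ref{thm:pair} in place of $A$ and $B$ to generate $2m$ triples $(X,S,Y')$.

This requires $\kappa$, which does not depend on the secret.
We estimate it from $m^3$ draws of $A$, generated with a secret of our own choice.
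The expected error is $O(m^{-3/2})$.
Using the estimate, with probabilities clipped to $[0,1]$, changes the joint law of the triples by $O(m^{-1/2})$ in total variation.
The sampler errors add at most $2m2^{-n}=o(1)$.

Run the learner on the first $m$ pairs $(X,S)$, substituting a fixed action whenever it or its hypothesis fails to answer within the time bound.
Report ``LWE'' if the mean of $L(h(X),Y')$ over the other $m$ triples is at most $H^*(\pi)-3\epsilon/4$.

On LWE samples, the learner sees the hard instance, up to total variation distance $o(1)$.
With probability at least $2/3-o(1)$, its expected loss against $Y'$ is at most $H^*(\pi)-\epsilon+\zeta$.
By Hoeffding's inequality, we report ``LWE'' with probability at least $2/3-o(1)$.

On uniform samples, both samplers produce $Q$, up to the error already counted.
Within each block, $X$ is then independent of $Y'$, and $\Pr(Y'=1\mid\text{block }y)=p_y+O(\zeta)$.
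Since $H$ is $1$-Lipschitz, \eqref{eq:split} shows that every hypothesis has expected loss at least $H^*(\pi)-\epsilon/2-O(\zeta)$ against $Y'$.
We therefore report ``LWE'' with probability $o(1)$.

The distinguisher runs in time $\operatorname{poly}(d)=2^{O(n^{1/2+\tau}\log n)}=2^{o(n^\beta)}$, which contradicts Assumption~\ref{ass:lwe}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:pu} and~\ref{cor:massart}}\label{app:cor}
Both proofs use the zero-one loss, for which $H(p)=\min\{p,1-p\}$.

\begin{proof}[Proof of Corollary~\ref{cor:pu}]
Here $u_0=0$ and $u_1=1/\Gamma$.
If $\Gamma\ge2$, then $H$ is linear on $[0,u_1]$, so $H^*=H$, and $(\Gamma-1)\pi\ge\pi$.
If $\Gamma<2$ and $\pi<1/\Gamma$, the chord has value $(\Gamma-1)\pi\le H(\pi)$.
If $\Gamma<2$ and $\pi\ge1/\Gamma$, then $H^*(\pi)=H(\pi)=1-\pi\le(\Gamma-1)\pi$.
In each case $H^*(\pi)$ is the stated minimum, and Theorem~\ref{thm:main} applies.
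\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:massart}]
For the first part, consider the PU model with $[a_1,b_1]=[1-\eta,1]$ and $\pi=1-\eta$, so that $H^*(\pi)=\eta$.
Its instances are Massart instances in which only positive labels are flipped.
The hard instances of Theorem~\ref{thm:main} satisfy $\Pr(Y\ne S)\le\exp(-(\log d)^c)$.
For large $d$, error $\eta-\epsilon$ against $S$ would thus give error at most $\eta-\epsilon/2$ against $Y$, contradicting that theorem.

For the second part, $u_0=\eta/(1-\eta)$ and $u_1=1-u_0$.
If $\eta<1/3$, the chord is horizontal at height $u_0$, so $H^*=\min\{H,u_0\}$.
If $\eta\ge1/3$, then $u_0\ge1/2\ge u_1$, so $H^*=H=\min\{H,u_0\}$.
Theorem~\ref{thm:main} gives the claim.
\end{proof}

\end{document}
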